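\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\FF{\mathbb{F}_2}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\Fl{\mathrm{Fl}}
\def\diag{\operatorname{diag}}
\def\ev{\mathrm{ev}}

\begin{document}

\title{The Topological Complexity Of Matrix Diagonalization\\ And Simultaneous Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-type methods refine a simultaneous diagonalization by a fixed rational formula, but they need a starting point. This paper studies how many case distinctions are unavoidable in computing one. This is Smale's topological complexity of the problem, which we consider for $n\times n$ matrices and all sufficiently small tolerances. For one Hermitian matrix, or one real symmetric matrix with real output, it is exactly $n(n-1)/2$. For one arbitrary complex matrix it lies between $n(n-1)/2$ and $n(n+1)/2-1$. For $p$ commuting complex matrices having a common diagonalizer of bounded condition number, it is $(1/2+o(1))n^2$ if $p=o(n)$, and it is $n^2-O(n^{5/3})$ if $p\ge 2n-3$. This last lower bound holds even if only the joint eigenvalues are requested. Commuting real symmetric matrices do not show this doubling. All the upper bounds allow multiple and clustered eigenvalues.
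\end{abstract}

\section{Introduction}

\subsection{Our study}

Let $M=(M_1,\ldots,M_p)$ be a pencil of commuting diagonalizable matrices of size $n\ge2$. Khouja, Mourrain and Yakoubsohn \cite{KMY} solve the system
\begin{equation}\label{system}
FE-I_n=0,\qquad FM_iE-\Sigma_i=0\quad(1\le i\le p),
\end{equation}
where the $\Sigma_i$ are diagonal, by a Newton-type iteration. Each step is the same rational map, and a single inequality certifies quadratic convergence. Their analysis assumes simple eigenvalues and a good starting point, and it treats a long pencil by reducing it to one or two matrices. This raises two questions. How much case analysis is needed to pass from such a local method to one that accepts every input, clusters included? And is a pencil really no harder than one matrix?

We answer them in the model of Smale \cite{Smale}. An \emph{algorithm} is a finite binary tree. Its computation nodes perform arithmetic operations on real numbers, its branching nodes test whether a computed number is nonnegative, and its leaves return the output. We call $(E,F,\Sigma)$ an \emph{$\varepsilon$-solution} if the $\Sigma_i$ are diagonal and all the left-hand sides in \eqref{system} have norm less than $\varepsilon$. For a compact set $\cK$ of inputs, let $\tau_\varepsilon(\cK)$ be the least number of branching nodes of an algorithm that returns an $\varepsilon$-solution for every $M\in\cK$. The \emph{topological complexity} is
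\[
\tau(\cK)=\sup_{\varepsilon>0}\tau_\varepsilon(\cK).
\]
When finite, it equals $\tau_\varepsilon(\cK)$ for all small $\varepsilon$. Arithmetic is free in this model. A lower bound therefore applies however many Newton steps, of whatever order, are performed. An upper bound says nothing about running time.

We consider the following inputs, all made of matrices of spectral norm at most $1$:
\begin{itemize}
\item $\cH^{\KK}_{n,p}$, the $p$-tuples of commuting Hermitian matrices with entries in $\KK=\RR$ or $\CC$, where the output must have entries in $\KK$;
\item $\cM_n$, all complex matrices;
\item $\cD_{n,p}(\kappa)$, for $\kappa\ge1$, the tuples $M_i=E\Sigma_iE^{-1}$ with $\Sigma_i$ diagonal and $\|E\|,\|E^{-1}\|\le\kappa$.
\end{itemize}
Thus $\cD_{n,p}(1)$ consists of commuting normal matrices. No separation of the eigenvalues is assumed. With
\[
N=n(n-1)/2,
\]
we prove the following bounds, which do not depend on $\kappa$.

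\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Inputs & Lower bound on $\tau$ & Upper bound on $\tau$\\ \hline
$\cH^\RR_{n,1}$ and $\cH^\CC_{n,1}$ & $N$ & $N$\\
$\cM_n$ & $N$ & $N+n-1$\\
$\cH^\RR_{n,p}$, any $p$ & $N$ & $N+n-1$\\
$\cD_{n,p}(\kappa)$, any $p$ & $N$ & $N+(2p-1)(n-1)$\\
$\cD_{n,p}(\kappa)$, $p\ge2n-3$ & $\max\big(N+\lfloor n^2/4\rfloor,\ n^2-11n^{5/3}\big)$ & $n^2-1$\\ \hline
\end{tabular}
\end{center}

So a long complex pencil is strictly harder than one arbitrary matrix for every $n\ge4$, and asymptotically it is exactly twice as hard.

\subsection{Related works}

Smale \cite{Smale} introduced topological complexity for the problem of approximating all the roots of a polynomial of degree $n$. He bounded it from below by means of the genus of Schwarz \cite{Schwarz}. Vassiliev \cite{Vassiliev} proved the upper bound $n-1$, and showed that it is attained when $n$ is a prime power. See \cite{DPS} for $n=6$. These results concern the eigenvalues of one matrix. We know of no earlier determination of the complexity, even to leading order, for eigenvectors or for commuting pencils.

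It is classical that eigenvectors cannot be chosen continuously, see for instance \cite{GP}. Ziegler \cite{Ziegler} showed that $n$-fold discrete advice is necessary and sufficient to diagonalize a real symmetric matrix. In his model the output may depend on the way the input is approximated, so the global obstructions studied here do not arise. The arithmetic and bit complexity of diagonalization is a different question, for which we refer to \cite{BGKS,Srivastava}.

Several of our tools are known. The lower bound $N$ is the cup-length of the flag manifold, which was also used to count Auerbach bases in \cite{WW}. The decomposition by dimensions of Krylov spaces is the one given by Hermite indices in linear systems theory \cite{Helmke}. The lexicographic ordering of eigenvalues follows \cite{FN,Vassiliev}. Covers in which each point misses only a few sets go back to \cite{Ostrand}. Products of first characteristic classes modulo $2$ on Grassmannians and partial flag manifolds are studied in \cite{Stong,KL}, and the cohomology of unordered flag manifolds is studied in \cite{GJ}.

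\subsection{Outline}

Sections~\ref{sec-herm} and \ref{sec-gen} treat one Hermitian matrix and one arbitrary matrix. Section~\ref{sec-upper} gives the upper bounds for pencils. Section~\ref{sec-lower} contains our main contribution, the lower bound $n^2-O(n^{5/3})$. Its idea is to let pairs of eigenvectors be exchanged. A class of degree two on the flag manifold then becomes the square of a class of degree one, and it counts twice. We construct a nonzero product in which almost all the factors are of this kind. Section~\ref{sec-ill} gives small cases and two consequences, one of which is the number of starting points needed by the method of \cite{KMY}.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the spectral norm, $e_1,\ldots,e_n$ for the standard basis, and $\beta=\dim_\RR\KK$. Inner products are linear in the first argument. Over $\RR$, unitary means orthogonal. The joint eigenvalues of a pencil are $n$ points of $\CC^p$, counted with multiplicity. Polynomials on a space of inputs are polynomials in the real and imaginary parts of the entries.

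Cohomology has coefficients in $\FF$. Let $\Fl_n^\KK$ be the manifold of ordered $n$-tuples of mutually orthogonal lines in $\KK^n$. It has dimension $\beta N$. Let $x_j\in H^\beta(\Fl_n^\KK)$ be the top Stiefel--Whitney class of the $j$-th tautological line bundle. Let $\int$ denote evaluation on the fundamental class, which is zero outside the top degree. By \cite{Borel}, the cohomology ring is the quotient of $\FF[x_1,\ldots,x_n]$ by the symmetric polynomials without constant term. We use two standard consequences:
\begin{align}
&\textstyle\int x_1^{\alpha_1}\cdots x_n^{\alpha_n}=1\iff (\alpha_1,\ldots,\alpha_n)\text{ is a permutation of }(0,\ldots,n-1),\label{top}\\
&\textstyle\sum_{r+s=m}x_i^rx_j^s=0\qquad\text{for }i\ne j\text{ and }m\ge n-1.\label{complete}
\end{align}
We also use the \emph{product principle} \cite{Schwarz}: if a space is covered by $m$ open sets, then any product of $m$ or more classes, each vanishing on all of these sets, is zero.

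The first lemma is essentially in \cite{Smale,Vassiliev}. An algorithm with $m$ leaves has $m-1$ branching nodes.

\begin{lemma}\label{lem-cover}
Let $\cK$ be a compact set of inputs, and suppose that the correct pairs (input, output) form an open subset of $\cK\times\RR^q$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a correct algorithm with at most $m$ leaves.
\item[(b)] $\cK$ is the union of $m$ locally closed sets, each with a continuous correct output.
\item[(c)] $\cK$ is the union of $m$ open sets, each with a continuous correct output.
\end{enumerate}
In (a), the output of each leaf can be taken to be a polynomial map.
\end{lemma}

\begin{proof}
The inputs that reach a given leaf form a locally closed set, and the output is continuous there. So (a) implies (b). A locally closed set is closed in some open set. Extend the output to this open set by Tietze's theorem, and keep the points where it is correct. So (b) implies (c).

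Assume (c). Take a partition of unity $\rho_1,\ldots,\rho_m$ with compact supports in the open sets. By the Stone--Weierstrass theorem, there is a polynomial output that is correct on the support of $\rho_r$. There is also a polynomial $t_r$ with $|t_r-\rho_r+\frac1{2m}|<\frac1{2m}$ on $\cK$. If $t_r\ge0$ then $\rho_r>0$. At every point some $\rho_r$ is at least $1/m$, and then $t_r>0$. The algorithm tests $t_1,\ldots,t_{m-1}$ in turn and uses the first output whose test succeeds, or the last output if none does.
\end{proof}

The implication from (a) to (b) only uses continuity. Our lower bounds therefore remain true if computation nodes may evaluate arbitrary functions that are continuous on the inputs reaching them.

\begin{lemma}\label{lem-level}
Let $\nu_1,\ldots,\nu_s$ be lower semicontinuous integer-valued functions. Each level set of $\nu=\nu_1+\cdots+\nu_s$ is locally closed, and every $\nu_j$ is locally constant on it.
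\end{lemma}

\begin{proof}
The sets $\{\nu\le c\}$ are closed. Near a given point no $\nu_j$ decreases, so none can increase while the sum stays constant.
\end{proof}

\begin{lemma}\label{lem-round}
Let $\cK\subset\cD_{n,p}(1)$ be a compact set of pencils with $n$ distinct joint eigenvalues, and let $\varepsilon$ be small enough. If there is a continuous $\varepsilon$-solution on $O\subset\cK$, then there is a continuous unitary matrix $U(M)$ on $O$ such that every $U(M)^*M_iU(M)$ is diagonal. For real symmetric inputs and real outputs, $U(M)$ is real.
\end{lemma}

\begin{proof}
Since $\|FE-I_n\|<\varepsilon<1$, the matrix $E$ is invertible. Put $\widetilde M_i=E^{-1}M_iE=(FE)^{-1}FM_iE$. Then
\[
\delta_i:=\|\widetilde M_i-\Sigma_i\|\le\frac{\varepsilon(1+\|\Sigma_i\|)}{1-\varepsilon}.
\]
By the Bauer--Fike theorem and continuity of eigenvalues, the diagonal entries of $\Sigma_i$ can be matched with the eigenvalues of $M_i$ within $2n\delta_i$. Hence $\|\Sigma_i\|\le1+2n\delta_i$. For small $\varepsilon$ this gives $\|\Sigma_i\|\le2$ and $\delta_i=O(\varepsilon)$.

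The projector onto the joint eigenline of $\lambda\in\CC^p$ is $P_\lambda=q_\lambda(M)$, where
\[
q_\lambda(z)=\prod_{\lambda'\ne\lambda}\frac{\langle z-\lambda',\lambda-\lambda'\rangle}{|\lambda-\lambda'|^2}
\]
and $\lambda'$ runs over the other joint eigenvalues. The coefficients of $q_\lambda$ are bounded on $\cK$. So $E^{-1}P_\lambda E=q_\lambda(\Sigma)+O(\varepsilon)$ is an idempotent of trace one that is close to a diagonal matrix. It is therefore close to $e_je_j^*$ for exactly one $j$. As $\sum P_\lambda=I_n$, this numbers the joint eigenvalues as $\lambda_1,\ldots,\lambda_n$, continuously on $O$. The vectors $P_{\lambda_j}Ee_j$ are nonzero. After normalization they are the columns of $U(M)$.
\end{proof}

\begin{remark}
One may ask instead for a backward error $\|M_i-E\Sigma_iE^{-1}\|<\varepsilon$. All our bounds on $\tau$ hold for this problem too. The constructions below have $F=E^{-1}$ and make both errors small. In Lemma~\ref{lem-round}, the columns of $E$ are then eigenvectors of $q_\lambda(E\Sigma E^{-1})=P_\lambda+O(\varepsilon)$. Exactly one of them has its eigenvalue close to $1$, and $P_\lambda$ does not annihilate it. The rest of the proof is the same.
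\end{remark}

\section{Topological complexity for one Hermitian matrix.}\label{sec-herm}

Given a pencil $M$, let $V_j$ be the smallest subspace that contains $e_1,\ldots,e_j$ and is invariant under all the $M_i$. Put
\[
V_0=0,\qquad W_j=V_j\cap V_{j-1}^\perp,
\]
and let $f_j$ be the orthogonal projection of $e_j$ on $W_j$. The integer $\dim V_j$ is the rank of a Krylov matrix, so it is lower semicontinuous in $M$. It lies between $j$ and $n$. Hence
\[
\nu(M)=\dim V_1+\cdots+\dim V_n
\]
takes at most $N+1$ values. Wherever all the $\dim V_j$ are locally constant, $V_j$, $W_j$ and $f_j$ are continuous.

We give the construction for several matrices, since it will be used again.

\begin{proposition}\label{prop-herm}
The set $\cH^\KK_{n,d}$ is the union of $N+(d-1)(n-1)+1$ locally closed sets, on each of which there is a continuous unitary matrix that diagonalizes the pencil exactly.
\end{proposition}

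\begin{proof}
The joint eigenvalues lie in $\RR^d$. For $1\le s<d$, let $g_s$ be the number of their distinct projections on the first $s$ coordinates. This is a lower semicontinuous function with values between $1$ and $n$. Take the level sets of $\nu+g_1+\cdots+g_{d-1}$. There are at most $N+(d-1)(n-1)+1$ of them. Fix one, and apply Lemma~\ref{lem-level}.

The matrices are Hermitian, so $W_j$ is invariant and is generated by $f_j$. Thus the joint eigenspaces inside $W_j$ are lines, and none is orthogonal to $f_j$. Order these lines lexicographically by their joint eigenvalues. In each line take the unit vector $v$ with $\langle v,f_j\rangle>0$.

The lines vary continuously, because their joint eigenvalues are simple in $W_j$. It remains to see that their order is locally constant. Suppose that two joint eigenvalues have the same first $s$ coordinates at some point, with $s<d$. Then the same holds at nearby points of the level set, since otherwise $g_s$ would increase. So the first coordinate in which they differ stays the same, and so does the sign of the difference. Listing the vectors for $W_1,\ldots,W_n$ in turn gives the unitary matrix.
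\end{proof}

\begin{theorem}\label{thm-herm}
For $\KK=\RR$ and $\KK=\CC$, we have $\tau(\cH^\KK_{n,1})=n(n-1)/2$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop-herm} with $d=1$ and Lemma~\ref{lem-cover}.

The Hermitian matrices with eigenvalues $1/n,2/n,\ldots,1$ form a copy of $\Fl_n^\KK$. Suppose that an algorithm with $m$ leaves is correct on this set for a small $\varepsilon$. By Lemmas~\ref{lem-cover} and \ref{lem-round}, $\Fl_n^\KK$ is covered by $m$ open sets over which all the tautological line bundles are trivial. The classes $x_j$ vanish on these sets. By \eqref{top}, $x_1^{n-1}x_2^{n-2}\cdots x_{n-1}$ is a nonzero product of $N$ of them. Hence $m\ge N+1$.
\end{proof}

\section{Topological complexity for one arbitrary matrix.}\label{sec-gen}

The eigenvalues of a complex matrix have no natural order, and the matrix may be defective. Together these two difficulties cost at most $n-1$ further branchings.

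\begin{lemma}\label{lem-schur}
Let $g(M)$ be the number of distinct real parts of eigenvalues of $M\in\cM_n$. On each level set of $\nu+g$ there is a continuous unitary matrix $U$ such that $U^*MU$ is upper triangular.
\end{lemma}

\begin{proof}
Let $A_j$ be the compression of $M$ to $W_j$. It represents the action of $M$ on $V_j/V_{j-1}$, and $f_j$ is a cyclic vector for it. List its eigenvalues $\mu_1,\ldots,\mu_r$ with multiplicity, in the lexicographic order of their real and imaginary parts. Since $g$ is locally constant on the level set, eigenvalues with equal real parts keep equal real parts nearby. The list is therefore continuous.

Put $y_0=f_j$ and $y_i=(A_j-\mu_iI)y_{i-1}$. Then $y_r=0$, and $y_{r-1},\ldots,y_0$ is a basis of $W_j$ in which $A_j$ is upper triangular. Concatenate these bases for $j=1,\ldots,n$ and apply the Gram--Schmidt process.
\end{proof}

\begin{theorem}\label{thm-gen}
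We have $N\le\tau(\cM_n)\le N+n-1$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm-herm}. The function $\nu+g$ has at most $N+n$ level sets. Fix one of them. Let $\gamma$ be the minimum of $\varepsilon$ and of the nonzero distances between real parts of eigenvalues of $M$. This is a positive continuous function on the level set. Put
\[
\Delta=\frac{\gamma}{2n}\diag(1,\ldots,n).
\]
The triangular matrix $U^*MU+\Delta$ has distinct diagonal entries. So it equals $R\Sigma R^{-1}$, where $\Sigma$ is diagonal, $R$ is unit upper triangular, and both are continuous.

Take $D=\diag(1,\theta,\ldots,\theta^{n-1})$, $E=URD$ and $F=E^{-1}$. Then $\|M-E\Sigma F\|=\|\Delta\|\le\varepsilon/2$, and
\[
FME-\Sigma=-D^{-1}(R^{-1}\Delta R)D.
\]
The matrix $R^{-1}\Delta R$ is upper triangular with diagonal $\Delta$. Conjugation by $D$ multiplies its entry $(i,j)$ by $\theta^{j-i}$. A small enough continuous $\theta>0$ therefore gives an $\varepsilon$-solution. We conclude by Lemma~\ref{lem-cover}.
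\end{proof}

\section{Upper bounds for a pencil of simultaneously diagonalizable matrices.}\label{sec-upper}

The bound of Proposition~\ref{prop-herm} grows with the number of matrices. We can avoid this by using the eigenspaces, instead of the eigenvalues, to choose the order.

\begin{proposition}\label{prop-dim}
For every $d$, we have $\tau(\cH^\KK_{n,d})\le\beta N+n-1$. Before the polynomial approximation of Lemma~\ref{lem-cover}, the outputs can be taken with $E$ unitary and $F=E^*$.
\end{proposition}

\begin{proof}
Put $m=\beta N+n$. A flag $P\in\Fl_n^\KK$ and a partition $\omega$ of $\{1,\ldots,n\}$ define an orthogonal decomposition of $\KK^n$, obtained by adding the lines in each part. Let $\Pi_1,\ldots,\Pi_s$ be its projectors. For a Hermitian matrix $A$ and a vector $\ell$ over $\KK$, put
\[
A_{P,\omega}=\sum_j\Pi_jA\Pi_j,\qquad
q_{A,\ell}(P)=\prod_\omega\big|\det\big(\ell,A_{P,\omega}\ell,\ldots,A_{P,\omega}^{n-1}\ell\big)\big|^2 .
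\]
This is a real polynomial in $A$, $\ell$ and the rank-one projectors of $P$. For fixed $P$ it is not identically zero. Indeed, we may take $A$ diagonal in $P$ with distinct eigenvalues, and $\ell$ orthogonal to none of the lines.

We choose $(A_r,\ell_r)$ successively for $r=1,\ldots,m$. We require that $q_r=q_{A_r,\ell_r}$ does not vanish identically on any irreducible component of $\Fl_n^\KK$, or of any intersection of zero sets of earlier $q_j$. A proper algebraic subset of an irreducible real algebraic set has smaller dimension \cite{BCR}. So at most $\beta N$ of the $q_r$ vanish at any given flag.

Choose distinct numbers $0<\delta_r<\varepsilon/(2n)$. For a pencil $M$, join two joint eigenvalues when their distance is less than $\delta_r$, and call the connected components \emph{clusters}. Say that $\delta_r$ is \emph{critical} for $M$ if two different clusters are at distance exactly $\delta_r$. The number of clusters drops just after a critical value, so at most $n-1$ of the $\delta_r$ are critical. If $\delta_r$ is not critical, the spectral projectors $\Pi_j$ of the clusters are continuous near $M$.

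Let $O_r$ be the open set of pencils for which $\delta_r$ is not critical and $\ell_r$ is cyclic for $A_r'=\sum\Pi_jA_r\Pi_j$. Let $P$ be any flag of joint eigenlines of $M$. Each $A_r'$ is of the form $(A_r)_{P,\omega}$. Hence $M$ lies outside at most $(n-1)+\beta N$ of the $O_r$, and these sets cover $\cH^\KK_{n,d}$.

On $O_r$ the matrix $A_r'$ has simple eigenvalues. Let $E$ consist of its unit eigenvectors $v$, in increasing order of the eigenvalues, with $\langle v,\ell_r\rangle>0$. This matrix is continuous. Each column lies in the range of one $\Pi_j$, and on this range every $M_i$ is within $n\delta_r$ of a scalar. So $E^*M_iE$ is within $2n\delta_r<\varepsilon$ of its own diagonal.
\end{proof}

The next lemma reduces the diagonalizable case to the normal one without any branching.

\begin{lemma}\label{lem-normal}
For every $\eta>0$ there are continuous maps $M\mapsto S$ and $M\mapsto M'$ on $\cD_{n,p}(\kappa)$ such that $\|S\|,\|S^{-1}\|\le\kappa$, $M'\in\cD_{n,p}(1)$, and $\|SM_iS^{-1}-M_i'\|<\eta$ for all $i$.
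\end{lemma}

\begin{proof}
Let $\Gamma(M)$ be the set of Hermitian matrices $P$ with $\kappa^{-2}I_n\le P\le\kappa^2I_n$ such that all the $P^{1/2}M_iP^{-1/2}$ are normal. The graph of $\Gamma$ is compact. The set $\Gamma(M)$ contains $(EE^*)^{-1}$, where $E$ is as in the definition of $\cD_{n,p}(\kappa)$. It is convex, because the normality condition says that the joint eigenspaces of $M$ are orthogonal for the form $P$.

By Cellina's theorem \cite{Cellina}, such a map has continuous approximate selections. That is, for every $\delta>0$ there is a continuous $P(M)$ with $\kappa^{-2}I_n\le P(M)\le\kappa^2I_n$ whose graph is within $\delta$ of the graph of $\Gamma$. Put $S=P(M)^{1/2}$. As $\delta\to0$, the distance from $SMS^{-1}$ to $\cD_{n,p}(1)$ tends to zero uniformly. The set $\cD_{n,p}(1)$ is compact and semialgebraic, so it is a retract of a neighborhood \cite{BCR}. Let $M'$ be the image of $SMS^{-1}$ under this retraction.
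\end{proof}

\begin{theorem}\label{thm-upper}
For all $p\ge1$ and $\kappa\ge1$, we have
\begin{gather*}
N\le\tau(\cH^\RR_{n,p})\le N+n-1,\\
N\le\tau(\cD_{n,p}(\kappa))\le\min\big(N+(2p-1)(n-1),\ n^2-1\big).
\end{gather*}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm-herm}, applied to pencils $(M_1,0,\ldots,0)$. The first upper bound is Proposition~\ref{prop-dim} with $\beta=1$.

A commuting normal $p$-tuple is determined by its real and imaginary parts, which form a commuting Hermitian $2p$-tuple. Apply Proposition~\ref{prop-herm} or Proposition~\ref{prop-dim} to those of the pencil $M'$ of Lemma~\ref{lem-normal}, and note that $2N+n-1=n^2-1$. If the unitary matrix $U$ diagonalizes $M'$ accurately enough and $\eta$ is small enough, then $E=S^{-1}U$ and $F=U^*S$ give an $\varepsilon$-solution for $M$.
\end{proof}

\section{Lower bounds for a pencil of simultaneously diagonalizable matrices.}\label{sec-lower}

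In this section $\Fl_n=\Fl_n^\CC$ and $u_i=x_{2i-1}+x_{2i}$. We call a sequence $(a_1,\ldots,a_k)$ of nonnegative integers, with $2k\le n$, \emph{essential} if there is a monomial $x^\alpha$ such that
\[
\int u_1^{a_1}\cdots u_k^{a_k}\,x^\alpha=1 .
\]
In that case $x^\alpha$ is a product of $N-\sum a_i$ of the $x_j$. We write $\tau^\ev$ for the topological complexity of a weaker problem: to return a list of $n$ points of $\CC^p$ that can be matched with the joint eigenvalues at distances less than $\varepsilon$.

\begin{proposition}\label{prop-lower}
Let $K$ be the least power of two with $K\ge n$, and let $t=\max(0,K-1-p)$. If $(a_1,\ldots,a_k)$ is essential and all $a_i\ge t$, then
\begin{align}
\tau(\cD_{n,p}(1))&\ge N+\sum_{i=1}^k(a_i+1-2t),\label{low1}\\
\tau^\ev(\cD_{n,p}(1))&\ge\sum_{i=1}^k(2a_i+1-2t).\label{low2}
\end{align}
The right-hand side of \eqref{low1} is at least that of \eqref{low2}.
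\end{proposition}

\begin{proof}
The last claim holds because $\sum a_i\le N$. We prove the two bounds in four steps.

\medskip\noindent\emph{Step 1: a group of symmetries.}
Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $H\subset U(n)$ be the abelian group of block diagonal matrices
\[
\diag\big(z_1\sigma^{\epsilon_1},\ldots,z_k\sigma^{\epsilon_k},z_{k+1},\ldots,z_{n-k}\big),\qquad |z_j|=1,\quad\epsilon_i\in\{0,1\}.
\]
Put $Q=U(n)/H$. Let $\xi_i$ be the real line bundle on $Q$ associated with the character $(-1)^{\epsilon_i}$, and let $w_i\in H^1(Q)$ be its Stiefel--Whitney class.

In the basis where $e_{2i-1},e_{2i}$ are replaced by $(e_{2i-1}\pm e_{2i})/\sqrt2$, the $i$-th block becomes $\diag(z_i,(-1)^{\epsilon_i}z_i)$. So $H$ lies in the maximal torus $T$ that is diagonal in this basis. We obtain a fibre bundle $Q\to U(n)/T\cong\Fl_n$ with fibre $T/H\cong(S^1)^k$.

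The classes $w_1,\ldots,w_k$ restrict to a basis of $H^1(T/H)$. By the Leray--Hirsch theorem, $H^*(Q)$ is a free $H^*(\Fl_n)$-module, with the square-free monomials in the $w_i$ as a basis. Over $Q$, the tautological line bundles satisfy $L_{2i}=L_{2i-1}\otimes_\RR\xi_i$. Since $w_2(\xi_i\oplus\xi_i)=w_i^2$, this gives
\[
u_i=w_i^2\quad\text{in }H^*(Q).
\]
Define
\[
y=x^\alpha\prod_{i=1}^kw_i^{2(a_i-t)+1}.
\]
Then
\begin{equation}\label{nonzero}
y\prod_iu_i^t=\Big(x^\alpha\prod_iu_i^{a_i}\Big)\,w_1\cdots w_k\ne0\quad\text{in }H^*(Q).
\end{equation}

\medskip\noindent\emph{Step 2: a family of inputs.}
Fix distinct points $c_1,\ldots,c_{n-k}$ of norm at most $1/2$ in $\CC^p$, and a small $\rho>0$. For $s=(s_1,\ldots,s_k)$ in $(S^{2p-1})^k$, the points
\[
\lambda_{2i-1}=c_i+\rho s_i,\quad\lambda_{2i}=c_i-\rho s_i\quad(i\le k),\qquad\lambda_j=c_{j-k}\quad(j>2k)
\]
are distinct. For $G\in U(n)$, let $M(G,s)$ be the normal pencil for which the $j$-th column of $G$ is an eigenvector with joint eigenvalue $\lambda_j$.

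The group $H$ acts freely on $U(n)\times(S^{2p-1})^k$, by right multiplication on $G$ and by $s_i\mapsto(-1)^{\epsilon_i}s_i$. The pencil $M(G,s)$ is invariant under this action. So it is a continuous function on the quotient $Q'$. Its image $\cK$ satisfies the assumptions of Lemma~\ref{lem-round}.

\medskip\noindent\emph{Step 3: the class $y$ is nonzero on $Q'$.}
The map $\pi:Q'\to Q$ is the fibre product of the sphere bundles of the $\xi_i^{\oplus2p}$. Their Euler classes modulo $2$ are $w_i^{2p}=u_i^p$. All the binomial coefficients $\binom{K-1}{r}$ are odd, so \eqref{complete} gives $u_i^{K-1}=0$. Thus $u_i^t\,u_i^p=0$.

By the Gysin sequence, $u_i^t$ is the integral along the fibre of a class $b_i$ on the $i$-th sphere bundle. Pulling these classes back to $Q'$, we get
\[
\pi_*\big(\pi^*y\cdot b_1\cdots b_k\big)=y\prod_iu_i^t .
\]
By \eqref{nonzero}, $\pi^*y\ne0$.

\medskip\noindent\emph{Step 4: the factors of $y$ vanish on each leaf.}
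Take an algorithm with $m$ leaves that is correct for a small $\varepsilon$. By Lemmas~\ref{lem-cover} and \ref{lem-round}, $\cK$ is covered by $m$ open sets $O$, each with a continuous unitary diagonalizer $U(M)$. When $M(G,s)\in O$, the matrix
\[
C=U(M(G,s))^*\,G
\]
has exactly one nonzero entry in each row and column. The action of $h\in H$ replaces $C$ by $Ch$.

We associate an element of $H$ with $C$. For $i\le k$, consider whichever of the columns $2i-1$ and $2i$ has its nonzero entry in the higher row, and let $z$ be this entry. Take the block $zI_2$ if it is the column $2i-1$, and $z\sigma$ otherwise. For each column $j>2k$, take its nonzero entry. This map is continuous and $H$-equivariant. So the principal $H$-bundle over $Q'$ is trivial over the preimage of $O$.

All the $x_j$ and $w_i$ are characteristic classes of this bundle, so they vanish on that preimage. The number of factors of $y$ is
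\[
N-\sum a_i+\sum(2a_i+1-2t)=N+\sum(a_i+1-2t).
\]
By the product principle $m$ exceeds this number, which proves \eqref{low1}.

If the algorithm only returns the joint eigenvalues, we still get $m$ open sets on which they are ordered continuously. Knowing which of $\lambda_{2i-1}$ and $\lambda_{2i}$ comes first trivializes $\xi_i$. The product $\prod w_i^{2(a_i-t)+1}$ divides $y$, so it is nonzero on $Q'$. This proves \eqref{low2}.
\end{proof}

It remains to find essential sequences whose sum is close to $N$. The integral in their definition is a large sum modulo $2$. We arrange that only one of its terms is nonzero.

\begin{lemma}\label{lem-leading}
Let $\varphi$ be a real function on the nonnegative integers. Give the monomial $X^rY^s$ the weight $\varphi(r)+\varphi(s)$. For $1\le i\le k$, let $g_i\in\FF[X,Y]$ be the product of $(X+Y)^{a_i}$ and a monomial. Suppose that $g_i$ has a unique monomial $X^{r_i}Y^{s_i}$ of maximal weight, and that $r_1,s_1,\ldots,r_k,s_k$ are distinct integers less than $n$. Then $(a_1,\ldots,a_k)$ is essential.
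\end{lemma}

\begin{proof}
Multiply $\prod g_i(x_{2i-1},x_{2i})$ by a monomial in $x_{2k+1},\ldots,x_n$ whose exponents are the unused elements of $\{0,\ldots,n-1\}$. Give $x^\alpha$ the weight $\sum\varphi(\alpha_j)$. The product has a unique monomial of maximal weight, and the exponents of this monomial are a permutation of $(0,\ldots,n-1)$. All such permutations have the same weight, so no other one occurs. By \eqref{top}, the integral is $1$.
\end{proof}

\begin{lemma}\label{lem-pairs}
If $B$ is even, the set $\{0,\ldots,B-1\}$ can be partitioned into pairs $\{b,b'\}$ such that $\binom{b+b'}{b}$ is odd. If $B$ is a power of two, one can take $b+b'=B-1$ in every pair.
\end{lemma}

\begin{proof}
Suppose $B\ge2$, and let $L$ be the least power of two with $L\ge B$. Pair $b$ with $L-1-b$ for $L-B\le b<B$. The coefficients $\binom{L-1}{b}$ are odd. The integers left over are $0,\ldots,L-B-1$. Since $L-B$ is even and smaller than $B$, we conclude by induction.
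\end{proof}

\begin{lemma}\label{lem-essential}
\begin{enumerate}
\item[(i)] The sequence $(n-2,n-4,\ldots)$ of length $\lfloor n/2\rfloor$ is essential.
\item[(ii)] Let $J$ be a power of two, and let $B$ be even with $2\le B\le J$ and $BJ\le n$. For each pair $b>b'$ of Lemma~\ref{lem-pairs}, take $J-(b-b')$ copies of the integer $J(b+b')$. The resulting sequence is essential.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\varphi(r)=-r^2$, and the polynomials $(X+Y)^{q-2}X^{q-1}$ for $q=n,n-2,\ldots$ with $q\ge2$. The monomial of maximal weight is $X^{q-1}Y^{q-2}$. Apply Lemma~\ref{lem-leading}.

(ii) Define $\varphi$ in terms of the quotient and remainder in the division by $J$:
\[
\varphi(jJ+r)=-(j-r)^2\qquad(j\ge0,\quad0\le r<J).
\]
Fix a pair $b>b'$. There are $J-(b-b')$ choices of $r,r'\in\{0,\ldots,J-1\}$ with $r-r'=b-b'$. For each of them take
\[
g=(X+Y)^{J(b+b')}X^rY^{r'}=\sum_j\binom{b+b'}{j}X^{jJ+r}\,Y^{(b+b'-j)J+r'}.
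\]
The second equality holds over $\FF$ because $J$ is a power of two. The term of index $j$ has weight
\[
-(j-r)^2-(b+b'-j-r')^2 .
\]
The two numbers being squared have a sum that does not depend on $j$, and they are equal exactly when $j=b$. So the weight has its unique maximum at $j=b$. This term is present, since $\binom{b+b'}{b}$ is odd.

Its exponents are $bJ+r$ and $b'J+r'$. As the pair and the choice of $(r,r')$ vary, all these exponents are distinct and less than $BJ\le n$. Apply Lemma~\ref{lem-leading}.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $\kappa\ge1$, and let $K$ be the least power of two with $K\ge n$.
\begin{enumerate}
\item[(1)] If $p\ge K-1$, and in particular if $p\ge2n-3$, then
\[
\max\Big(N+\Big\lfloor\frac{n^2}{4}\Big\rfloor,\ n^2-11n^{5/3}\Big)\le\tau(\cD_{n,p}(\kappa))\le n^2-1,
\]
and $\tau^\ev(\cD_{n,p}(\kappa))\ge n^2-11n^{5/3}$.
\item[(2)] If $n$ is a power of two and $p\le n$, then $\tau(\cD_{n,p}(\kappa))$ and $\tau^\ev(\cD_{n,p}(\kappa))$ are both at least $np-11n^{5/3}$.
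\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm-upper}. For the lower bounds we may take $\kappa=1$. In case (1) we have $t=0$. The sequence of Lemma~\ref{lem-essential}(i) satisfies
\[
\sum(a_i+1)=(n-1)+(n-3)+\cdots=\lfloor n^2/4\rfloor,
\]
so \eqref{low1} gives the first bound.

The remaining bounds are trivial unless $n>11^3$, which we now assume. Let $J$ be the power of two with $n^{2/3}\le J<2n^{2/3}$, and let $B=2\lfloor n/(2J)\rfloor$. Then $2\le B\le n^{1/3}<J$ and $n-2J\le BJ\le n$. The sequence of Lemma~\ref{lem-essential}(ii) satisfies
\begin{align*}
2\sum a_i&\ge2(J-B)J\sum_{b=0}^{B-1}b=BJ\,(J-B)(B-1)\\
&\ge(n-2J)(n-3J-B^2)\\
&\ge(n-4n^{2/3})(n-7n^{2/3})\ \ge\ n^2-11n^{5/3}.
\end{align*}
Proposition~\ref{prop-lower} completes the proof of (1).

In case (2) we may assume $p\ge J$, since otherwise the bound is negative. Here $B=n/J$ is a power of two. So every $a_i$ equals $n-J$, and $2k\ge B(J-B)\ge n-n^{2/3}$. As $t\le n-p$, we have $a_i-t\ge p-J\ge0$. The right-hand side of \eqref{low2} is therefore at least
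\[
(n-n^{2/3})(p-J)\ge np-3n^{5/3}.\qedhere
\]
\end{proof}

\begin{remark}
By part (2), when $n$ runs over the powers of two, pencils are already asymptotically harder than one matrix for $p\ge(1/2+\delta)n$, with $\delta>0$ fixed. All the inputs used in the lower bound are normal and have simple joint eigenvalues. The obstruction is not caused by multiple eigenvalues or by ill-conditioned eigenvectors.
\end{remark}

\section{Illustration and consequences}\label{sec-ill}

\subsection{Small matrices}

For a Hermitian matrix of size $2$, the two sets of Proposition~\ref{prop-herm} are distinguished by whether the off-diagonal entry is zero. This single test is optimal. For arbitrary matrices of size $2$, Theorem~\ref{thm-lower}(1) applies with $p=1$. Together with Theorem~\ref{thm-gen} it gives $\tau(\cM_2)=2$. Table~\ref{tab} lists the bounds for some other sizes.

\begin{table}[ht]
\centering
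\caption{Bounds on the number of branching nodes.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & One Hermitian matrix & One complex matrix & $\cD_{n,p}(\kappa)$, $p\ge2n-3$\\ \hline
3 & 3 & 3 to 5 & 5 to 8\\
4 & 6 & 6 to 9 & 10 to 15\\
8 & 28 & 28 to 35 & 44 to 63\\ \hline
\end{tabular}
\end{table}

\subsection{Starting points of the Newton-type method}

We recall the test of \cite[Section 3]{KMY}. Let $(E_0,F_0,\Sigma_0)$ be a triple in which $\Sigma_0$ has distinct diagonal entries $\sigma_j$. Put $\gamma_0=\max(1,\max_{i\ne j}|\sigma_i-\sigma_j|^{-1})$ and $L_0=\max(1,\|\Sigma_0\|)$. If
\begin{equation}\label{test}
\max\big(\gamma_0^2L_0^2\,\|F_0E_0-I_n\|_\infty,\ \gamma_0^2L_0\,\|F_0ME_0-\Sigma_0\|_\infty\big)\le0.033,
\end{equation}
then their iterates are defined, and after $i$ steps both residuals are at most $0.033\cdot2^{1-2^i}$ in the infinity norm. A \emph{starting rule} is a continuous map $M\mapsto(E_0,F_0,\Sigma_0)$. A family of rules is \emph{sufficient} on $\cK$ if, for every $M\in\cK$, one of them satisfies \eqref{test}.

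\begin{corollary}
Let $\cK\subset\cM_n$ be a compact set of matrices with simple eigenvalues. There is a sufficient family of $N+n$ polynomial starting rules on $\cK$. If the matrices of $\cK$ are Hermitian, $N+1$ rules are enough. If $\cK$ contains all the Hermitian matrices with eigenvalues $1/n,\ldots,1$, no family of $N$ continuous rules is sufficient.
\end{corollary}

\begin{proof}
Take the polynomial outputs of the algorithms of Theorems~\ref{thm-herm} and \ref{thm-gen}. As in the proof of Lemma~\ref{lem-round}, the entries of $\Sigma$ in an $\varepsilon$-solution match the eigenvalues within $O(\varepsilon)$. So $\gamma_0$ and $L_0$ are bounded on $\cK$, and \eqref{test} holds for small $\varepsilon$.

Conversely, a rule satisfies \eqref{test} on a locally closed set. A fixed number of Newton steps gives a continuous $\varepsilon$-solution on this set. By Lemma~\ref{lem-cover} and the proof of Theorem~\ref{thm-herm}, at least $N+1$ such sets are needed.
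\end{proof}

\subsection{Unordered flags}

The symmetric group $S_n$ acts freely on $\Fl_n^\CC$ by permuting the lines. The quotient is the space of orthonormal bases up to phases and order. The best general lower bound that we know for its Lusternik--Schnirelmann category is the bound $N$ coming from $\Fl_n^\CC$, as in \cite{WW}. We normalize the category so that a point has category zero.

\begin{corollary}
The category of $\Fl_n^\CC/S_n$ lies between $n^2-11n^{5/3}$ and $n^2-n$.
\end{corollary}

\begin{proof}
The upper bound is the dimension. The covering $\Fl_n^\CC\to\Fl_n^\CC/S_n$ has a section over any open set that is contractible in the base. The space $Q$ of Section~\ref{sec-lower} maps to this base, by taking the lines spanned by the columns. As in Step 4, such a section trivializes all the $\xi_i$ over the preimage of the open set. By \eqref{nonzero} with $t=0$, the product $\prod w_i^{2a_i+1}$ is nonzero on $Q$ for every essential sequence. Now use the sequence from the proof of Theorem~\ref{thm-lower} and the product principle.
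\end{proof}

In particular, every smooth function on $U(n)$ that is invariant under phases and permutations of the columns has more than $n^2-11n^{5/3}$ critical points, counted up to these symmetries. This applies to the off-diagonal norm minimized by Jacobi-like methods \cite{BBM}.

\section{Conclusion}

The number of case distinctions needed to diagonalize one matrix is asymptotically $n^2/2$, and it is exactly $n(n-1)/2$ in the Hermitian case. Multiple eigenvalues and Jordan blocks do not change the leading term. For long pencils of complex matrices with a diagonalizer of bounded condition number, the number is asymptotically $n^2$.

Some cases are not settled here. For $n\ge3$, our bounds on $\tau(\cM_n)$ differ by $n-1$. When $p$ is proportional to $n$ and smaller than the threshold of Theorem~\ref{thm-lower}(1), they do not in general give the leading constant. Finally, we have no upper bound for commuting pencils of two or more matrices that are not diagonalizable.

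\end{document}
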